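# Private Aggregation of Unsynchronized Trajectories: A Tight $m^{3/2}$ Bound Below a Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghazi et al. showed that $\tilde O(\sqrt m/\epsilon)$ synchronized users suffice to aggregate $m$-point trajectories privately. We show that synchronization is essential for high accuracy. Suppose that every user follows an unknown $m$-vertex corridor whose radius varies by at most a constant factor $\kappa\ge1$. The output must follow the same corridor, widened by a constant factor $\alpha>1$. Without synchronization, $\tilde\Theta(m^{3/2}/\epsilon)$ users are necessary and sufficient when $\alpha<\kappa+1$, or $\tilde\Theta(m^2/\epsilon)$ under pure privacy. Once $\alpha>\kappa+1$, $\tilde O(m/\epsilon)$ users suffice. For the ordinary Fréchet distance, the threshold is $2$. If users sample a curve exactly and error is measured against the local gap between samples, the $m^{3/2}$ lower bound holds for every constant approximation factor. These bounds assume $\epsilon\le1$, an inverse-polynomial $\delta\le\epsilon m^{-3/2}$ (or $\delta=0$), and a domain whose width is between a large constant and $\mathrm{poly}(m)$ times the smallest radius. Our algorithms for unsynchronized users take exponential time.

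**Keywords:** trajectories, differential privacy, Fréchet distance, lower bounds

## 1 Introduction

Recovering a route from the traces of its travelers is a basic use of location data. Since a trace can identify its owner, it is natural to require that the recovered route satisfy differential privacy (DP) [7].

Ghazi, Kamal, Kumar, Manurangsi, and Zhang [9] initiated the study of this task. They assume that each user samples $m$ points from a curve, with gaps of at most $r_{\rm up}$. Their algorithm moves a small bounding circle along the route. It achieves Fréchet error $O(r_{\rm up})$ from $\tilde O(\sqrt m/\epsilon)$ users, and the error approaches $r_{\rm up}$ as more users join. The analysis needs *Cross-User Synchronization*: all $j$th samples precede all $(j+1)$th samples. The authors single this out as the assumption that is hardest to motivate.

The assumption looks like an artifact of averaging index by index. The Fréchet distance ignores speed, and without privacy any one user's trajectory is a good answer. We ask whether two natural strengthenings of [9] survive its removal: matching the non-private error, and letting the error shrink wherever the route is traced more precisely. We prove that each raises the number of users from about $m^{1/2}$ to about $m^{3/2}$.

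### 1.1 Our Contributions

We model the ground truth as a *corridor*, a polygonal curve with a radius at each point. The radii lie in $[r_{\min},r_{\max}]$, and $\kappa=r_{\max}/r_{\min}$. Every user traverses the corridor at their own pace, and the output must do so after the radii are multiplied by $\alpha$. When $\kappa=1$, this asks for Fréchet error $\alpha r$ from users whose own error is $r$.

Table 1 gives our bounds for constant $\alpha$ and $\kappa$, in the parameter range stated in the abstract. The main result is the lower bound in the middle row (Theorem 9). It holds even if all users move on a line and the output is an arbitrary continuous curve.

| Users | Accuracy | $(\epsilon,\delta)$-DP | $\epsilon$-DP |
|---|---|---|---|
| Synchronized | $\alpha>1$ | $\tilde O(\sqrt m/\epsilon)$ | $\tilde O(m/\epsilon)$ |
| Unsynchronized | $1<\alpha<\kappa+1$ | $\tilde\Theta(m^{3/2}/\epsilon)$ | $\tilde\Theta(m^2/\epsilon)$ |
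| Unsynchronized | $\alpha>\kappa+1$ | $\tilde O(m/\epsilon)$ | $\tilde O(m/\epsilon)$ |

**Table 1.** Number of users. Without privacy, one user achieves $\alpha=1$.

We also treat the exact-sampling model of [9], with the worst-case gap $r_{\rm up}$ replaced by the gap at each place on the route (Theorem 15). There, $\tilde O(\sqrt m/\epsilon)$ synchronized users suffice for error $1+\eta$ times the local gap. Unsynchronized users must number $\tilde\Omega(m^{3/2}/\epsilon)$ for any constant multiple of it, and this is tight for multiples of at least $13$.

The exponent $3/2$ may be surprising, since both a trajectory and a corridor are described by $\tilde O(m)$ bits. The reason for it is that a matching between two curves has memory: one curve can run several oscillations ahead of the other. We use this offset to perform a table lookup. A single corridor can then test a *different* bit of each of $\tilde\Omega(m)$ groups of users, which forces the algorithm to reproduce the data of one small group.

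Our lower bound does not cover $\kappa=1$ with $\alpha\ge2$. In particular, it does not exclude an unsynchronized $O(r_{\rm up})$ guarantee with a large constant.

### 1.2 Related Work

Private averaging of nearby vectors in $\mathbb R^d$ takes $\tilde\Theta(\sqrt d)$ users [16, 19]. The lower bound comes from fingerprinting codes [18], which Bun, Ullman, and Vadhan [5] introduced to DP. They also composed these codes across subpopulations to show that private multiplicative weights [11] is nearly optimal for query release; see also [14].

The closest result to ours is due to Peter, Tsfadia, and Ullman [16, Theorem 1.6]. They show that agreeing with the unanimous coordinates of one of $k$ groups of $d$-bit records needs $\tilde\Omega(k\sqrt d)$ users. Section 4.4 is a version of their argument for the weaker agreement that we obtain, and it uses the arcsine prior of Tardos [18]. Our contribution is to force such agreement using curves with only $\tilde O(k+d)$ vertices, when all inputs lie in one corridor and any of them is a valid answer.

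Our lookup table is a Bloom filter [2] with Reed–Solomon addresses, as in [13]. Encoding a choice in a Fréchet matching is familiar from Bringmann [3], and our peaks resemble the signatures of [6]. Curves with a region at each vertex are studied, without privacy, in [4]. Our upper bounds apply known techniques [1, 10, 11, 15] and serve to show that the lower bound is tight.

### 1.3 Organization

Section 2 defines the problem, and Section 3 gives the algorithms. Section 4 proves the lower bound. Section 5 transfers the results to exact samples, and Section 6 concludes.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and use $\|\cdot\|$ for the Euclidean norm. Throughout, $\epsilon\in(0,1]$ and $\delta\in[0,1/2]$.

### 2.1 Differential Privacy

**Definition 1** ([7, 8])**.** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(X)\in S]\le e^\epsilon\Pr[\mathcal A(X')\in S]+\delta$ for every event $S$ and all datasets $X,X'$ that differ by adding or removing one user. It is *$\epsilon$-DP* if $\delta=0$.

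Let $\Gamma(T)=T$ if $\delta=0$, and $\Gamma(T)=4\sqrt{T\ln(1/\delta)}$ otherwise.

**Lemma 2** (Composition [8, Section 3.5])**.** *Running $T$ adaptively chosen $(\epsilon/\Gamma(T))$-DP algorithms is $(\epsilon,\delta)$-DP.*

**Lemma 3** (Exponential Mechanism [15])**.** *Let $q$ be a score on a finite set $S$ that changes by at most $1$ when a user is added or removed. Sampling $z\in S$ with probability proportional to $e^{\epsilon_0q(z)/2}$ is $\epsilon_0$-DP. Moreover, $\mathbb E\,q(z)\ge\max q-2\ln|S|/\epsilon_0$, and $\Pr[q(z)\le\max q-\lambda]\le|S|e^{-\epsilon_0\lambda/2}$ for $\lambda\ge0$.*

### 2.2 Trajectories, Curves, and Corridors

The parameters $m$ and $0<r_{\min}\le r_{\max}\le R$ are public. A *curve* is a continuous map from $[0,1]$ to $\mathbb R^2$. A *trajectory* is a sequence of $m$ points of $[-R,R]^2$, viewed as a polygonal curve.

A *matching* is a pair $(\varphi,\psi)$ of continuous non-decreasing surjections of $[0,1]$. We use the standard fact that matchings can be composed. The Fréchet distance is $F(Y,Y')=\inf_{\varphi,\psi}\sup_t\|Y(\varphi(t))-Y'(\psi(t))\|$.

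A *corridor* $K$ consists of centers $c_1,\dots,c_m\in[-R,R]^2$ and radii $r_1,\dots,r_m\in[r_{\min},r_{\max}]$. Linear interpolation at common breakpoints gives functions $C(t)$ and $r(t)$. Define
$$F_K(Y)=\inf_{\varphi,\psi}\ \sup_t\frac{\|Y(\varphi(t))-C(\psi(t))\|}{r(\psi(t))}.$$
If every radius equals $r$, then $F_K(Y)=F(Y,C)/r$. The triangle inequality gives the following.

**Observation 4.** *(i) $F_K(Y')\le F_K(Y)+F(Y,Y')/r_{\min}$. (ii) If corresponding centers and radii of $K$ and $K'$ differ by at most $\gamma r_{\min}$, then $F_{K'}(Y)\le(1+\gamma)F_K(Y)+\gamma$.*

### 2.3 Private Trajectory Aggregation

User $i$ holds a trajectory $\mathbf p^i$ and *follows* $K$ if $F_K(\mathbf p^i)\le1$. The users are *synchronized* for $K$ if $\|p^i_j-c_j\|\le r_j$ for all $i,j$. Users satisfying Assumption 12 of [9] are synchronized for the corridor of radius $r_{\rm up}$ whose $j$th center is the earliest $j$th sample.

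**Definition 5.** An algorithm is *$(n,\alpha)$-accurate* if, for every corridor $K$ and every dataset of at least $n$ users who all follow $K$, its output $Y$ satisfies $F_K(Y)\le\alpha$ with probability at least $3/4$.

The algorithm is not told $K$. Privacy must hold on all datasets.

## 3 Algorithms

Fix $\eta\in(0,1]$, and let $\gamma=\eta/10$ and $\Lambda=\ln(2R/(\eta r_{\min}))$. Let $\mathcal G\subset[-R,R]^2$ be a grid that comes within $\gamma r_{\min}$ of every point of the square, with $\ln|\mathcal G|=O(\Lambda)$. Let $\mathcal X=\mathcal G^m$.

### 3.1 Baseline: Synchronized Users

For synchronized users, one can compute a private center point [1] at each index.

**Theorem 6.** *There is an $(\epsilon,\delta)$-DP algorithm with the following guarantee for $O(\Gamma(m)(\Lambda+\log m)/\epsilon)$ or more users. With probability at least $3/4$, for every $j$, its $j$th output point is within $\eta r_{\min}$ of the convex hull of the users' $j$th points. In that event, $F_K\le1+\eta$ for every $K$ for which the users are synchronized.*

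*Proof.* For each $j$, apply Lemma 3 on $\mathcal G$ with $\epsilon_0=\epsilon/\Gamma(m)$ and score
$$q_j(z)=\min_{\|u\|=1}\big|\{i:\langle u,p^i_j-z\rangle\ge-\gamma r_{\min}\}\big|.$$
Privacy follows from Lemma 2. By the centerpoint theorem [17], the hull contains a point such that every closed halfplane containing it holds a third of the users' points. A nearest grid point therefore scores at least $n/3$.

All $m$ chosen points thus have positive score, except with probability $m|\mathcal G|e^{-\epsilon_0n/6}\le1/4$. A point with positive score is within $\gamma r_{\min}$ of the hull, since otherwise some direction $u$ separates it. For the last claim, match the output to $K$ vertex by vertex. □

### 3.2 Unsynchronized Users: Above the Threshold

**Theorem 7.** *There is an $\epsilon$-DP algorithm that is $(O(m\Lambda/\epsilon),\ \kappa+1+\eta)$-accurate.*

*Proof.* Apply Lemma 3 on $\mathcal X$ with score $|\{i:F(\mathbf x,\mathbf p^i)\le r_{\max}+\gamma r_{\min}\}|$. The rounded center curve of $K$ scores $n$. Hence the output $\mathbf x$ has positive score, except with probability $|\mathcal X|e^{-\epsilon n/2}\le1/4$. Observation 4(i), applied to a user counted in the score, gives $F_K(\mathbf x)\le1+\kappa+\gamma$. □

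### 3.3 Unsynchronized Users: Below the Threshold

Let $\mathcal K$ be the set of corridors with centers in $\mathcal G$ and radii in a $\gamma r_{\min}$-net of $[r_{\min},r_{\max}]$, so that $\ln|\mathcal K|=O(m\Lambda)$. For $K\in\mathcal K$, let $Q_K(\mathbf x)$ indicate that $F_K(\mathbf x)\le1+4\gamma$. Write $\nu(Q)$ for the mean of $Q$ under a distribution $\nu$. The algorithm in Figure 1 is a one-sided form of private multiplicative weights [10, 11].

**Fig. 1.** Algorithm CorridorWeights.

1. Round each $\mathbf p^i$ to $\mathbf x^i\in\mathcal X$.
2. Let $T=\lceil32\ln|\mathcal X|\rceil$ and $\epsilon_0=\epsilon/\Gamma(T)$. Let $\nu_1$ be uniform on $\mathcal X$.
3. For $s=1,\dots,T$:
   - Choose $K_s\in\mathcal K$ by Lemma 3 with score $q_s(K)=\sum_i\big(Q_K(\mathbf x^i)-\nu_s(Q_K)\big)$.
   - Set $\nu_{s+1}(\mathbf x)\propto\nu_s(\mathbf x)\,e^{Q_{K_s}(\mathbf x)/2}$.
4. Choose $s\in[T]$ uniformly and return a sample from $\nu_s$.

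**Theorem 8.** *CorridorWeights is $(\epsilon,\delta)$-DP and $(O(m\Lambda\,\Gamma(m\Lambda)/\epsilon),\ 1+\eta)$-accurate.*

*Proof.* Privacy follows from Lemmas 2 and 3.

Let $K^*\in\mathcal K$ be a rounding of the true corridor $K$. By Observation 4, $F_{K^*}(\mathbf x^i)\le(1+\gamma)^2+\gamma\le1+4\gamma$ for all $i$. Conversely, $Q_{K^*}(\mathbf x)=1$ implies $F_K(\mathbf x)\le(1+\gamma)(1+4\gamma)+\gamma\le1+\eta$.

Hoeffding's lemma gives $\ln\nu_s(e^{Q_{K_s}/2})\le\nu_s(Q_{K_s})/2+1/32$. Since $\nu_{T+1}(\mathbf x)\le1$, every $\mathbf x\in\mathcal X$ satisfies
$$\sum_s\big(Q_{K_s}(\mathbf x)-\nu_s(Q_{K_s})\big)\le2\ln|\mathcal X|+T/16\le T/8.$$
Summing over the $n$ users gives $\sum_sq_s(K_s)\le nT/8$. On the other hand, comparison with $K^*$ in Lemma 3 gives
$$\mathbb E\,q_s(K_s)\ge n\big(1-\mathbb E\,\nu_s(Q_{K^*})\big)-2\ln|\mathcal K|/\epsilon_0.$$
The output therefore passes $Q_{K^*}$ with probability at least $7/8-2\ln|\mathcal K|/(\epsilon_0n)$. This is at least $3/4$ when $n\ge16\ln|\mathcal K|/\epsilon_0$. □

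## 4 Lower Bound

### 4.1 Statement

We now show that Theorem 8 is nearly optimal all the way up to the threshold of Theorem 7.

**Theorem 9.** *There are absolute constants $c,m_0>0$ for which the following holds. Let $m\ge m_0$, $1\le\kappa\le m^{1/3}$, $R\ge18\kappa r_{\max}$, and $\alpha<\kappa+1$. Every $(\epsilon,\delta)$-DP, $(n,\alpha)$-accurate algorithm has*
$$n\ge\frac c\epsilon\Big(\frac m{\kappa\log m}\Big)^{3/2}\ \text{ if }\delta\le\epsilon m^{-3/2},\qquad n\ge\frac c\epsilon\Big(\frac m{\kappa\log m}\Big)^{2}\ \text{ if }\delta=0.$$

#### 4.1.1 Proof Overview

We encode a string in the peak heights of a zigzag. The peaks grow slowly at the start and shrink slowly at the end, so shifting the whole sequence is cheap. A corridor then acts as a pattern with "don't care" positions, which a string may match at many shifts. Below the threshold, every accurate curve also matches the pattern (Section 4.2).

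Each user has a type and a data vector, and the type is written as a sparse set of markers. A pattern can leave holes for the markers of every type, each type at its own shift. That shift decides which data bit meets a fixed position of the pattern. To pass random tests of this kind, the output must imitate one type (Section 4.3). There are $\tilde\Omega(m)$ types, and privately imitating one of them needs $\tilde\Omega(\sqrt m/\epsilon)$ users per type (Section 4.4).

#### 4.1.2 Additional Notation and Conventions

Rescale so that $r_{\max}=1$ and $r_{\min}=1/\kappa$. Let
$$a=\lceil\kappa\rceil+1,\qquad H=5a,\qquad\ell=40\lceil\log_2m\rceil.$$
Let $P$ be the largest prime with $9(\ell+4)HP\le m$, and put
$$W=HP,\qquad B=4W,\qquad N=(\ell+4)B,\qquad k=\lfloor P/80\rfloor.$$
Then $2N+1\le m$ and $H+2\le18\kappa\le R$. By Bertrand's postulate, $P=\Theta(m/(\kappa\log m))$. We take $m$ large, so that in particular $\ell<P$. All $o(1)$ terms tend to zero with $m$, uniformly in the other parameters.

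### 4.2 From Curves to Strings

The *zigzag* with heights $h_1,\dots,h_N\ge0$ visits the points $0,h_1,0,h_2,\dots,h_N,0$ of the horizontal axis. We pad it to $m$ vertices by repeating $0$. Its $j$th *tent* is the part $0,h_j,0$. For $j\in\mathbb Z$, define the envelope
$$\mathrm{env}(j)=\max\{0,\ \min\{H,\ j/P,\ (N-j)/P\}\}.$$
It equals $H$ on the *plateau* $[W,N-W]$. The *core* is $[B,N-B]$. Every index within $P$ of the core lies on the plateau.

Let $x,w\in\{-1,0,1\}^{\mathbb Z}$ vanish outside the core. We call $w$ a *pattern*.

- The trajectory $\mathbf p(x)$ is the zigzag with heights $\mathrm{env}(j)+x_j$.
- The corridor $K(w)$ is centered on the zigzag with heights $\mathrm{env}(j)+(1+1/\kappa)w_j$. Its radius is $1/\kappa$ at the apex of tent $j$ if $w_j\ne0$, and $1$ at all other vertices.

A string $y$ *matches $w$ at shift $\sigma$* if $y_{j-\sigma}=w_j$ whenever $w_j\ne0$.

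**Lemma 10.** *If $x$ matches $w$ at a shift $\sigma$ with $|\sigma|\le P$, then $\mathbf p(x)$ follows $K(w)$.*

*Proof.* Traverse tent $j-\sigma$ of the trajectory and tent $j$ of the corridor together, linearly. Tents with indices outside $[N]$ are pauses at the origin. The valleys coincide, so it suffices to check the apexes.

If $w_j\ne0$ or $x_{j-\sigma}\ne0$, both indices lie on the plateau. The distance is then $|x_{j-\sigma}-(1+1/\kappa)w_j|$, which is $1/\kappa$ if $w_j\ne0$ and $1$ otherwise. In the remaining case, the distance is $|\mathrm{env}(j-\sigma)-\mathrm{env}(j)|\le|\sigma|/P\le1$. In every case it is at most the radius. □

For the converse, we read a string from an arbitrary curve $Y$. Let $f$ be the first coordinate of $Y$. A *peak* is a connected component of $\{s:f(s)>a\}$ on which $f$ reaches $3a$. By uniform continuity there are finitely many peaks, and we number them in order from $1$. For $i\in\mathbb Z$, set $y_i=+1$ if the $i$th peak exists and $f$ exceeds $H$ on it. Otherwise set $y_i=-1$. The string $y$ depends only on $Y$.

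**Lemma 11.** *If $F_{K(w)}(Y)<\kappa+1$, then $y$ matches $w$ at some shift in $\{0,\dots,W\}$.*

*Proof.* Fix a matching whose ratio is at most $\alpha'$, where $\alpha'<\kappa+1$. All matched points are then at distance less than $a$. Cut the domain of $Y$ into consecutive intervals $J_1,\dots,J_N$ matched to the tents of the corridor. At their endpoints $f<a$, so each peak lies in one $J_j$.

No $J_j$ contains two peaks. Indeed, suppose $f\ge3a$ at two times in $J_j$. The corridor's center exceeds $2a$ at both matched times. Since a tent is unimodal, it also exceeds $2a$ between them. Hence $f>a$ between the two times.

A plateau tent has height at least $H-2\ge4a$, so its interval contains exactly one peak. Let $\sigma$ be the number of intervals among $J_1,\dots,J_{W-1}$ that contain none. For every $j$ on the plateau, $J_j$ contains peak number $j-\sigma$.

Now let $w_j\ne0$, and let $h=H+(1+1/\kappa)w_j$ be the height of tent $j$. At a time matched to the apex, $f\ge h-\alpha'/\kappa$. Along each edge of the tent, the center plus $\alpha'$ times the radius is linear. It equals $\alpha'$ at the valley and $h+\alpha'/\kappa$ at the apex, so $f\le h+\alpha'/\kappa$ throughout $J_j$.

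The maximum of $f$ on peak $j-\sigma$ is thus within $\alpha'/\kappa<1+1/\kappa$ of $h$. It lies on the same side of $H$ as $h$ does, which gives $y_{j-\sigma}=w_j$. □

### 4.3 Table Lookup by Shifting

A *record* is a pair $(\tau,z)$ consisting of a type $\tau\in[k]$ and data $z\in\{\pm1\}^P$. The data are indexed by *columns* $0,\dots,P-1$. For $h=0,\dots,\ell$, let $b_h=(h+2)B$ and $\mu_{\tau,h}=(h\tau\bmod P)$. A user with this record holds $\mathbf p(x)$, where

- $x_{b_0+j}=z_j$ for each column $j$;
- $x_{b_h+\mu_{\tau,h}}=+1$ for each *block* $h\in[\ell]$ (these are the markers);
- $x$ equals $-1$ on the rest of the core.

We use two kinds of patterns. All unspecified entries are zero.

**Marker patterns.** For $h\in[\ell]$, the pattern $M_h$ has $w_{b_h}=+1$. Every user of type $\tau$ matches it at shift $-\mu_{\tau,h}$.

**Lookup patterns.** Take a sign $\beta$ and columns $j_1,\dots,j_k$. The pattern $L(\beta,j_1,\dots,j_k)$ has $w_{b_0}=\beta$. For $h\in[\ell]$ and $|v|\le W$, it has
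$$w_{b_h+v}=-1\quad\text{unless}\quad v\in\{\mu_{\tau,h}-j_\tau:\tau\in[k]\}.$$
A user of type $\tau$ with $z_{j_\tau}=\beta$ matches it at shift $-j_\tau$. That shift moves the user's markers into the holes and moves $z_{j_\tau}$ to position $b_0$.

**Decoding.** Given the string $y$ of an output curve, let $G$ be the set of blocks $h$ for which $y_{b_h+v}=+1$ for some $v\in[-W,0]$. Let $v_h$ be the largest such $v$. Decoding *fails* if $|G|<\ell/20$.

Otherwise, call a pair $(\tau,s)\in[k]\times\mathbb Z$ a *line*, and say that it *hits* $h\in G$ if $v_h=\mu_{\tau,h}+s$. Each $h\in G$ is hit by exactly $k$ lines. Two distinct lines hit at most one common block. For equal types this is immediate. For distinct types, a common block solves $h(\tau-\tau')\equiv s'-s\pmod P$, which has at most one solution in $[\ell]$.

Let $(\tau^*,s^*)$ be a line with the most hits, with ties broken by a fixed rule. The decoder returns $\tau^*$ and the vector $\hat z$ given by $\hat z_j=y_{b_0+s^*+j}$ for each column $j$.

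The next lemma shows that mixing the markers of several types does not help.

**Lemma 12.** *Fix a sign $\beta$ and a string $y$ on which decoding does not fail. Let $j_1,\dots,j_k$ be independent, each uniform on some set of at least $P/5$ columns. With probability $1-o(1)$, if $y$ matches $L(\beta,j_1,\dots,j_k)$ at a shift in $\{0,\dots,W\}$, then $\hat z_{j_{\tau^*}}=\beta$.*

*Proof.* Fix a shift $\sigma\in\{0,\dots,W\}$, and call a line $(\tau,s)$ *active* if $j_\tau=-\sigma-s$. Lines of different types are active independently, and lines of the same type exclude each other. Thus any $d$ distinct lines are all active with probability at most $(5/P)^d$.

Suppose that $y$ matches at shift $\sigma$. For each $h\in G$, we have $|v_h+\sigma|\le W$ and $y_{b_h+v_h}=+1$, so position $b_h+v_h+\sigma$ must be a hole. That is, $v_h+\sigma=\mu_{\tau,h}-j_\tau$ for some $\tau$. Every block of $G$ is therefore hit by an active line. If $(\tau^*,s^*)$ is active, then
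$$\beta=y_{b_0-\sigma}=y_{b_0+s^*+j_{\tau^*}}=\hat z_{j_{\tau^*}}.$$

It remains to bound the probability that active lines hit all of $G$ while $(\tau^*,s^*)$ is inactive. Call a line *rich* if it hits at least two blocks. Each pair of blocks is hit by at most one line, so there are at most $\ell^2/2$ rich lines.

**Case I: at least two rich lines are active.** This has probability at most $4\ell^4/P^2$.

**Case II: at most one rich line is active.** Such a line has no more hits than $(\tau^*,s^*)$ and shares at most one hit with it. It therefore hits at most $(|G|+1)/2$ blocks. So $d=\lfloor|G|/2\rfloor$ blocks are hit by active lines that are not rich, and these lines are distinct. There are at most $2^{|G|}k^d$ ways to choose the blocks and lines. Since $5k/P\le1/16$ and $|G|\ge2\log_2m$, this case has probability at most
$$2^{|G|}16^{-d}\le4\cdot2^{-|G|}\le4/m^2.$$

A union bound over the $W+1$ shifts gives a total of at most $8H\ell^4/P+4/m$. This is $o(1)$ because $H/P=O(\kappa^2\log m/m)$ and $\kappa\le m^{1/3}$. □

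For a dataset of records, let $U_{\tau,\beta}$ be the set of columns in which all users of type $\tau$ have the value $\beta$. The dataset is *balanced* if every $U_{\tau,\beta}$ has at least $P/5$ elements. Define
$$\Delta=\operatorname*{avg}_{j\in U_{\tau^*,+1}}\hat z_j-\operatorname*{avg}_{j\in U_{\tau^*,-1}}\hat z_j,$$
with $\Delta=0$ if decoding fails.

**Lemma 13.** *Let $\alpha<\kappa+1$. On every balanced dataset of at least $n$ users, an $(n,\alpha)$-accurate algorithm has $\mathbb E\Delta\ge0.45$.*

*Proof.* The distribution of the output depends only on the dataset. We may therefore apply accuracy to every corridor that the users follow. By Lemmas 10 and 11, if each user matches a pattern at a shift of magnitude at most $P$, then $y$ matches it at a shift in $\{0,\dots,W\}$ with probability at least $3/4$.

Applying this to $M_h$ gives $\Pr[h\in G]\ge3/4$. Hence $\mathbb E[\ell-|G|]\le\ell/4$. By Markov's inequality, decoding fails with probability at most $5/19$.

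Next, independently of the output, choose a uniform sign $\beta$ and independent uniform columns $j_\tau\in U_{\tau,\beta}$. Every user matches the resulting lookup pattern. For a fixed output on which decoding succeeds, $\Pr[\hat z_{j_{\tau^*}}=\beta]=1/2+\Delta/4$. Lemma 12 now gives
$$\frac34\le\frac12+\frac{\mathbb E\Delta}4+\frac12\Pr[\text{decoding fails}]+o(1).$$
Thus $\mathbb E\Delta\ge9/19-o(1)\ge0.45$. □

### 4.4 Tracing a User

Take $n_0=\lceil n/k\rceil$ users of each type, and let $z^{\tau,i}$ be the data of the $i$th user of type $\tau$. We refer to $(z^{\tau,1}_j,\dots,z^{\tau,n_0}_j)$ as column $(\tau,j)$. Put $\hat z^\tau=\hat z$ if decoding returns $\tau^*=\tau$, and $\hat z^\tau=0$ otherwise.

**Lemma 14.** *Suppose that the $kP$ columns are i.i.d. Suppose also that a column is all $+1$ with probability $q\in[1/4,1/2]$, and all $-1$ with the same probability. Then, for an algorithm as in Lemma 13,*
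$$\sum_{\tau,j}\Big(\mathbb E[\hat z^\tau_j\mid\text{column }(\tau,j)\equiv+1]-\mathbb E[\hat z^\tau_j\mid\text{column }(\tau,j)\equiv-1]\Big)\ge0.4P.$$

*Proof.* The left side equals $P\,\mathbb E\Delta'$, where
$$\Delta'=\frac1{qP}\sum_\tau\Big(\sum_{j\in U_{\tau,+1}}\hat z^\tau_j-\sum_{j\in U_{\tau,-1}}\hat z^\tau_j\Big).$$
By Hoeffding's inequality, with probability $1-o(1)$, all $2k$ sizes $|U_{\tau,\beta}|$ are within $1\%$ of $qP$. The dataset is then balanced, and $|\Delta-\Delta'|\le0.02$. Since $|\Delta'|\le4$ always holds, Lemma 13 gives $\mathbb E\Delta'\ge0.43-o(1)\ge0.4$. □

*Proof of Theorem 9.* We treat the two privacy notions separately.

**Approximate DP.** Draw a bias $\theta_{\tau,j}$ independently for each column. It equals $0$ or $1$ with probability $1/4$ each. Otherwise, it is drawn from the density $1/(\pi\sqrt{\theta(1-\theta)})$ on $(0,1)$. Given the biases, each $z^{\tau,i}_j$ is independently $+1$ with probability $\theta_{\tau,j}$. Lemma 14 applies to this distribution. Define
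$$u^{\tau,i}_j=\frac{\mathbf 1[z^{\tau,i}_j=+1]-\theta_{\tau,j}}{\sqrt{\theta_{\tau,j}(1-\theta_{\tau,j})}},\qquad S_{\tau,i}=\langle\hat z^\tau,u^{\tau,i}\rangle,$$
where $u^{\tau,i}_j=0$ if $\theta_{\tau,j}\in\{0,1\}$. Given the biases, the $u^{\tau,i}_j$ are independent, with mean zero and variance at most $1$.

We first bound the total score from below. The function $\Phi(\theta)=\mathbb E[\hat z^\tau_j\mid\theta_{\tau,j}=\theta]$ is a polynomial. The values $\Phi(1)$ and $\Phi(0)$ are the two conditional expectations in Lemma 14. Differentiating the probability of each outcome of the column gives, for $\theta\in(0,1)$,
$$\mathbb E\Big[\hat z^\tau_j\sum_iu^{\tau,i}_j\ \Big|\ \theta_{\tau,j}=\theta\Big]=\sqrt{\theta(1-\theta)}\,\Phi'(\theta).$$
Integrating against the prior yields $(\Phi(1)-\Phi(0))/(2\pi)$. Therefore
$$\sum_{\tau,i}\mathbb E S_{\tau,i}\ge\frac{0.4P}{2\pi}\ge\frac P{16}.\tag{1}$$

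We next bound each score $S=S_{\tau,i}$ from above. Let $S'$ be the same quantity when the algorithm is run without user $(\tau,i)$. Given the biases, that run is independent of $u^{\tau,i}$. Writing $\pi_\tau=\Pr[\tau^*=\tau]$ for the original run, we obtain
$$\mathbb ES'=0,\qquad\mathbb E|S'|\le\sqrt P\,(e^\epsilon\pi_\tau+\delta).$$

Now condition on the biases and the data. Both scores have magnitude at most $\|u^{\tau,i}\|_1$. Applying Definition 1 to the tails of their positive and negative parts gives
$$\mathbb ES_+\le e^\epsilon\,\mathbb ES'_++\delta\|u^{\tau,i}\|_1,\qquad\mathbb ES_-\ge e^{-\epsilon}\,\mathbb ES'_--\delta\|u^{\tau,i}\|_1.$$
After removing the conditioning, $\mathbb ES'_+=\mathbb ES'_-=\mathbb E|S'|/2$ and $\mathbb E\|u^{\tau,i}\|_1\le P$. Since $\sinh\epsilon\le1.2\epsilon$,
$$\mathbb ES\le\sinh(\epsilon)\,\mathbb E|S'|+2\delta P\le4\epsilon\sqrt P\,\pi_\tau+4\delta P.\tag{2}$$

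Sum (2) over all users and compare with (1). Using $\sum_\tau\pi_\tau\le1$ and $\delta kP\le\epsilon\sqrt P$, we get
$$P/16\le4\epsilon\sqrt P\,n_0+4\delta kPn_0\le8\epsilon\sqrt P\,n_0.$$
Hence $n_0\ge\sqrt P/(128\epsilon)$, and $n>k(n_0-1)=\Omega(P^{3/2}/\epsilon)$.

**Pure DP.** Here we use a packing argument [12]. Give all users of type $\tau$ the same vector $z^\tau$, drawn uniformly and independently for each type. Lemma 14 with $q=1/2$ gives $\mathbb E\sum_\tau\langle\hat z^\tau,z^\tau\rangle\ge P/5$. At most one term is nonzero, and it is at most $P$. So, with probability at least $1/10$, some $\tau$ has $\langle\hat z^\tau,z^\tau\rangle\ge P/10$.

If all users of type $\tau$ are removed, the output is independent of $z^\tau$. The event for $\tau$ then has probability at most $e^{-P/200}$, by Hoeffding's inequality. Restoring the $n_0$ users multiplies this by at most $e^{\epsilon n_0}$. Thus $1/10\le k\,e^{\epsilon n_0-P/200}$, which gives $n_0=\Omega(P/\epsilon)$ and $n=\Omega(P^2/\epsilon)$.

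Substituting $P=\Theta(m/(\kappa\log m))$ completes the proof. □

## 5 Exact Samples and Local Error

We now return to the Accurate Samples model of [9]. There is an arbitrary curve $C$ in $[-R,R]^2$, and $p^i_j=C(t^i_j)$ for times $0=t^i_0\le t^i_1\le\dots\le t^i_m\le t^i_{m+1}=1$. The intervals $[t^i_j,t^i_{j+1}]$ are the *arcs* of user $i$. The diameter of an arc is that of its image under $C$.

Let $\mathrm{gap}(t)$ be the largest diameter of any user's arc containing $t$, or the public resolution $r_{\min}$ if that is larger. A curve $Y$ has *local error $\alpha$* if some matching keeps it within $\alpha\cdot\mathrm{gap}(t)$ of $C(t)$.

Every user has local error $1$: traverse each edge during the corresponding arc, and wait during the first and last arcs. Under Assumption 12 of [9], $\mathrm{gap}(t)\le\max\{r_{\rm up},r_{\min}\}$. Local error is thus a pointwise version of the guarantee in that paper.

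**Theorem 15.** *Consider $(\epsilon,\delta)$-DP algorithms that must succeed with probability $3/4$ on every such instance with at least $n$ users.*

1. *If $\max_it^i_j<\min_it^i_{j+1}$ for all $j\in[m-1]$ (Cross-User Synchronization), then local error $1+\eta$ is achievable with $n=O(\Gamma(m)(\Lambda+\log m)/\epsilon)$.*
2. *Without this assumption, local error $13$ is achievable with $n=O(m\Lambda\,\Gamma(m\Lambda)/\epsilon)$, where $\Lambda=\ln(2R/r_{\min})$.*
3. *Without this assumption, fix any constant $\alpha\ge1$. Let $m$ be large, $R\ge18(3\alpha+1)^2r_{\min}$, and $\delta\le\epsilon m^{-3/2}$. Local error $\alpha$ requires $n=\Omega_\alpha((m/\log m)^{3/2}/\epsilon)$. If $\delta=0$, it requires $n=\Omega_\alpha((m/\log m)^2/\epsilon)$.*

*Proof.* **Part 1.** Run the algorithm of Theorem 6, obtaining points $\hat p_1,\dots,\hat p_m$. Choose times $s_j$ strictly between all $j$th and all $(j+1)$th sample times, and let $s_0=0$ and $s_m=1$.

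For $t\in[s_{j-1},s_j]$, each $t^i_j$ is an endpoint of an arc containing $t$. All $j$th points are therefore within $\mathrm{gap}(t)$ of $C(t)$, and $\hat p_j$ is within $(1+\eta)\mathrm{gap}(t)$. Let the output wait at $\hat p_j$ during this interval, and move to $\hat p_{j+1}$ while $C$ waits at time $s_j$.

**Part 2.** We construct a corridor for the analysis. Let $I_0,\dots,I_m$ be the arcs of user $1$. Choose $t_j^*\in I_j$ to minimize $\mathrm{gap}$ on $I_j$; the minimum exists because $\mathrm{gap}$ takes finitely many values. Put $c_j=C(t_j^*)$ and $\rho_j=\mathrm{gap}(t^*_j)$. Then $I_j$ has diameter at most $\rho_j$. Let $K$ have centers $c_j$ and radii $4\rho_j$.

An arc meeting $[t_j^*,t_{j+1}^*]$ either contains an endpoint of this interval or lies within $I_j\cup I_{j+1}$. Hence $\mathrm{gap}\le\rho_j+\rho_{j+1}$ on the interval. Similarly, $\mathrm{gap}\le\rho_0$ before $t^*_0$, and $\mathrm{gap}\le\rho_m$ after $t^*_m$.

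Cut any user's trajectory at points matched to the times $t_j^*$. The $j$th cut point is within $\rho_j$ of $c_j$. The piece between cuts $j$ and $j+1$ is within $4\max\{\rho_j,\rho_{j+1}\}$ of both centers. The user can traverse this piece while the corridor waits at the vertex with the larger radius. While the corridor moves, the user waits at the cut point belonging to the other vertex. The initial and final pieces are within $2\rho_0$ of $c_0$ and $2\rho_m$ of $c_m$, respectively. So every user follows $K$.

Apply Theorem 8 with $m+1$ vertices, $\eta=1$, and both $R$ and $r_{\max}$ replaced by $12R$. With probability at least $3/4$, the output $Y$ has a matching to $K$ of ratio at most $3$. Cut $Y$ at points matched to the centers, using its endpoints as the first and last cuts.

Let $Y$ wait at its $j$th cut point while $C$ traverses $I_j$. The distance is at most $13\rho_j$. Then let $Y$ traverse its next piece while $C$ waits at the common endpoint of $I_j$ and $I_{j+1}$. The distance is at most $13\max\{\rho_j,\rho_{j+1}\}$. By the choice of the $\rho_j$, both bounds are at most $13$ times the current gap.

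**Part 3.** Use the construction of Section 4 with $\kappa=3\alpha+1$, rescaled so that $r_{\min}=1/\kappa$. Divide every edge of every user into $\lceil(H+1)\kappa\rceil$ equal steps, each of length at most $1/\kappa$. This preserves privacy and multiplies the number of points by a constant, so we start from $\Theta_\alpha(m)$ points.

The proof of Theorem 9 uses accuracy only for corridors $K(w)$ where each user $i$ matches $w$ at a shift $|\sigma_i|\le P$. Given such a $w$, define a zigzag $C'$ with tents indexed by $-P\le j\le N+P$. Its $j$th height is the maximum, over users $i$, of the height of their tent $j-\sigma_i$, where a missing tent has height $0$.

By the proof of Lemma 10, this maximum is within the corridor's radius of the corridor's own height. It exceeds each user's height by at most $2$, and by $0$ if $w_j\ne0$.

Place each user's ascending samples, including the apex, on the ascending edge of the corresponding tent of $C'$. Place the descending samples on the descending edge. These are exact samples of $C'$, in order. An arc within a tent has diameter at most $2+1/\kappa$, and at most $1/\kappa$ if $w_j\ne0$. A user's first and last arcs cover only tents of height at most $2$. Consequently, $\mathrm{gap}\le3$ everywhere, and $\mathrm{gap}=1/\kappa$ inside every tent with $w_j\ne0$.

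Match $C'$ to $K(w)$ tent by tent. The distance is at most the radius, and the gap is at most three times the radius. Local error $\alpha$ for $C'$ therefore implies $F_{K(w)}\le3\alpha+1<\kappa+1$. The proof of Theorem 9 now applies unchanged. □

## 6 Conclusions

We showed that synchronization is a real resource in private trajectory aggregation. Without it, beating the factor $\kappa+1$ takes $\tilde\Theta(m^{3/2}/\epsilon)$ users for constant $\kappa$. In the exact-sampling model, adapting the error to the local gap is equally expensive. The obstruction is information-theoretic, so no method of privately aligning the users can avoid it.

We have not determined the number of users at $\alpha=\kappa+1$ or immediately above it, nor the right dependence on $\kappa$ when it grows with $m$. Our hard routes also retrace one segment many times. It would be interesting to know how much self-overlap a route can have before the cost rises above $\sqrt m$.

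## References

[1] A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. In *COLT*, 2019.

[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *CACM*, 13(7), 1970.

[3] K. Bringmann. Why walking the dog takes time: Fréchet distance has no strongly subquadratic algorithms unless SETH fails. In *FOCS*, 2014.

[4] K. Buchin, C. Fan, M. Löffler, A. Popov, B. Raichel, and M. Roeloffzen. Fréchet distance for uncertain curves. arXiv:2004.11862, 2020.

[5] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[6] A. Driemel, A. Krivošija, and C. Sohler. Clustering time series under the Fréchet distance. In *SODA*, 2016.

[7] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[8] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.

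[9] B. Ghazi, N. Kamal, R. Kumar, P. Manurangsi, and A. Zhang. Private aggregation of trajectories. *PoPETs*, 2022(4):626–644, 2022.

[10] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NeurIPS*, 2012.

[11] M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

[12] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[13] W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 10(4), 1964.

[14] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

[15] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[16] N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604, 2024.

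[17] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21, 1946.

[18] G. Tardos. Optimal probabilistic fingerprint codes. In *STOC*, 2003.

[19] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. In *ICML*, 2022.
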